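# A Poincaré–Bendixson alternative for opinion networks coupled with a slow environment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Couthures, Bizyaeva, Varma, Franci and Morărescu coupled a network of opinions with a scalar environment and studied the planar system obtained when all opinions coincide. We ask which oscillations occur when the opinions differ and the environment is slow. We fix any connected graph and assume an analytic increasing signal function, a decreasing environmental response, and a nondegeneracy condition that we prove to be generic. In the slow limit, the amplitudes of successive environmental swings form a unimodal sequence, and every trajectory issued from a stable opinion profile either tends to an equilibrium or locks into a cycle with one peak and one trough. For a small time-scale ratio, these equilibria and cycles persist and attract all initial conditions outside a set whose measure tends to zero with the ratio. The mechanism is return-point memory, and it does not force synchronization. For the hyperbolic tangent functions of the original example and any trust $0<\beta<2/3$, we construct graphs with exponentially many stable polarized cycles.

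## I. INTRODUCTION

Opinions shape the behaviors that act on the environment, and the state of the environment changes opinions in return. In the model of [1], each agent weighs the signals of its neighbors against a common environmental signal. On the manifold where all opinions agree, the model is planar, and [1] finds pitchfork and Hopf bifurcations there. That manifold need not attract, however: even without an environment, the network can have stable clustered states [2]. The environment then drives a system with many stable states and many tipping points, and one might expect long, irregular sequences of large and small crises.

In this paper, we show that such sequences are typically transient when the environment is much slower than the opinions. The closest results we know are those of Gedeon and Sontag [3] and Gedeon [4]. They prove that a monotone system under slow scalar negative feedback has a relaxation periodic orbit when a planar model built from its characteristic has one. Wang and Sontag [5] treat the opposite situation, in which the slow system is the monotone one. We go from existence to classification, with any number of stable branches and no sign condition on the feedback. The key ingredient is return-point memory, which Sethna et al. [6] derived for disordered magnets from the no-passing rule of Middleton [7]. There the driving field is prescribed, whereas here the network generates it.

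Our contributions are the following. Under the regularity and nondegeneracy Assumptions 1 and 2, Theorem 1 classifies the trajectories of the slow limit: the swings may grow, may then shrink, and end at an equilibrium or in a cycle with exactly two swings. Theorem 2 carries this classification to the differential equation, outside a set of initial conditions of vanishing measure. Finally, for sigmoidal signals a synchronized cycle has a larger environmental range than any other (Proposition 3), and the other cycles can be exponentially numerous (Theorem 3).

Section II presents the model. Section III studies the opinions under a frozen environment. Section IV proves the classification, Section V compares synchronized and polarized cycles, and Section VI concludes.

**Notation.** Vector inequalities are componentwise, and $x\ll \tilde x$ means $x_i<\tilde x_i$ for all $i$. We write $[y,z]$ for the order interval between $y\le z$, and $\mathbf 1$ for the all-ones vector. One-sided limits are denoted $Z(q\pm)$. Scalar functions act on vectors componentwise, and $\mathcal X=[-1,1]$.

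## II. Problem formulation

Consider a connected undirected graph on $N\ge2$ vertices, with adjacency matrix $A$ and degree matrix $D=\mathrm{diag}(d_i)$. Let $W=D^{-1}A$. The model of [1] is

$$\tau_x\dot x=-x+\beta r(e)\mathbf 1+(1-\beta)Ws(x),\qquad \tau_e\dot e=-\gamma e+u(x)-\gamma\bar e .$$

Here $x\in\mathcal X^N$ collects the opinions, $e$ is the deviation of the environment from a threshold $\bar e$, and $\beta$ is the trust in the environmental signal.

**Assumption 1.** One has $0<\beta<1$ and $\gamma>0$. The function $s:\mathcal X\to(-1,1)$ is real analytic with $s'>0$. The function $r:\mathbb R\to\mathcal X$ is $C^1$ with $r'<0$. The function $u$ is $C^1$.

We require neither oddness of these functions nor monotonicity of $u$. Measure time in units of $\tau_x$, and set $\varepsilon=\tau_x/\tau_e$, $a=1-\beta$, $q=-e$ and $b(q)=\beta r(-q)$. Then $b'>0$, and the model reads

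$$\begin{aligned}\dot x&=f(x,q):=-x+aWs(x)+b(q)\mathbf 1,\\ \dot q&=\varepsilon h(x,q),\qquad h(x,q):=\gamma\bar e-\gamma q-u(x).\end{aligned}\tag{1}$$

Fix a compact interval $I$ such that, for all $x$, one has $h>0$ at its left end and $h<0$ at its right end. The set $\mathcal K=\mathcal X^N\times I$ is forward invariant.

For a state $y=(x_y,q_y)$, we call $q_y$ its *level*. The *frozen system* is (1) with $\varepsilon=0$, and a *rest state* is a zero of $f$. The opinions of a rest state lie in $(-1,1)^N$.

The Jacobian $J(x)=-\mathrm{Id}+aW\mathrm{diag}(s'(x))$ is irreducible and has nonnegative off-diagonal entries. By the Perron–Frobenius theorem, it has a simple real eigenvalue $\mu$, larger than the real parts of all other eigenvalues, with right and left eigenvectors $v,w\gg0$. A rest state is *stable*, *critical* or *unstable* according as $\mu<0$, $\mu=0$ or $\mu>0$. A level is *critical* if it carries a critical rest state.

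We use two standard facts about cooperative irreducible systems [8, Ch. 3–4].

**(C1)** Let $x(t)$ and $\tilde x(t)$ solve the first equation of (1) with continuous inputs $q(t)\le\tilde q(t)$. If $x(0)\le\tilde x(0)$, then $x(t)\le\tilde x(t)$ for $t\geq 0$. If moreover $x(0)\ne\tilde x(0)$, then $x(t)\ll\tilde x(t)$ for $t>0$.

**(C2)** If $f(x,q)\ge0$, the frozen solution from $(x,q)$ is nondecreasing and converges to the least rest state of level $q$ above it. The symmetric statement holds if $f(x,q)\le0$.

In particular, distinct rest states $y\le z$ satisfy $x_y\ll x_z$. The reflection $(x,q)\mapsto(-x,-q)$ preserves our class of systems, so each statement about increasing levels has a mirror image, which we use freely.

## III. Preliminary results

### A. Rest states

**Lemma 1.** Under Assumption 1:

1. Near a rest state with $\mu\le0$, the rest states form a curve parametrized by $\sigma=\mathbf 1^\top x$. Along it, $x$ and $b$ are analytic, $dx/d\sigma\gg0$, and $b$ is not constant.
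2. There are finitely many critical rest states, and each level carries finitely many rest states with $\mu\le0$.
3. At a noncritical level, almost every frozen solution converges to a stable rest state.

*Proof.* Use $b\in[-\beta,\beta]$ as a coordinate in place of $q$. If $\mu\le0$, the kernel of the matrix $[\,J\ \ \mathbf 1\,]$ is a line. It is spanned by $(-J^{-1}\mathbf 1,1)$ if $\mu<0$, and by $(v,0)$ if $\mu=0$. In both cases the $x$-part is $\gg0$, and the implicit function theorem gives the analytic curve. Differentiating along it yields

$$\mu\,w^\top x'(\sigma)=-b'(\sigma)\,w^\top\mathbf 1 ,\tag{2}$$

so its critical states are the zeros of $b'(\sigma)$.

If a critical state is not isolated among critical states, analyticity makes $b$ constant and the whole local curve critical. The non-isolated critical states thus form a compact set on which $\sigma$ has no maximum. This set is therefore empty. Hence critical states are finite in number, $b(\sigma)$ is never locally constant, and each rest state with $\mu\le0$ is isolated in its level. Compactness completes the proof of 1) and 2).

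Statement 3) is a version of Hirsch's generic convergence theorem [9], and we include a proof. The analytic function

$$V(x)=\sum_i d_i\int_0^{x_i}(\xi-b)s'(\xi)\,d\xi-\frac a2\,s(x)^\top As(x)$$

satisfies $\partial_iV=-d_is'(x_i)f_i$. The frozen system is thus the gradient flow of $V$ for a Riemannian metric. Bounded solutions of such a flow converge to a point, by Łojasiewicz's theorem (see [10]).

At a noncritical level, the unstable rest states form a compact set. Hence there is $\delta>0$ such that each of them, say $x^*$ with Perron data $\mu,w$, satisfies $w^\top J(\xi)\ge\frac\mu2w^\top$ whenever $\|\xi-x^*\|_1\le2\delta$. Let two solutions $x(t)\ll\tilde x(t)$ have unstable limits $x^*\le\tilde x^*$. If $\|\tilde x^*-x^*\|_1<\delta$, then $w^\top(\tilde x(t)-x(t))$ eventually grows exponentially, which is impossible. Thus $\mathbf 1^\top\tilde x^*\ge\mathbf 1^\top x^*+\delta$. Each line parallel to $\mathbf 1$ therefore contains finitely many points with an unstable limit, and Fubini's theorem concludes. ∎

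Near a stable rest state, the curve is an increasing $C^1$ graph over $q$, which we call a *stable branch*.

### B. Nondegeneracy

**Assumption 2.**

1. No two distinct critical rest states of the same level are ordered.
2. If $h$ vanishes at a rest state with $\mu\le0$, then its level is not critical, and the derivative of $h$ along its stable branch is nonzero.

Nothing is required of unstable rest states, and critical states need not be quadratic folds. Critical states exchanged by a graph automorphism are allowed, since they are never ordered.

**Proposition 1.** Fix the graph and data satisfying Assumption 1. Assumption 2.1 holds for $s_\lambda(x)=s(x)+\sum_{j=1}^{2N}\lambda_jx^{2j-1}$ for almost every small $\lambda\in\mathbb R^{2N}$. For fixed $s$ and $u$, Assumption 2.2 holds for almost every $\bar e$.

*Proof.* Let $F_\lambda(x,b)=-x+aWs_\lambda(x)+b\mathbf 1$ and

$$\Phi(\lambda,x,\tilde x,b)=\big(F_\lambda(x,b),F_\lambda(\tilde x,b)\big).$$

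A violation of Assumption 2.1 is a zero of $\Phi$ at which $x\ll\tilde x$ are both critical. Normalize their left eigenvectors by $w^\top\mathbf 1=\tilde w^\top\mathbf 1=1$. The derivative of $\Phi$ in $(x,\tilde x,b)$ then has a one-dimensional cokernel, spanned by $(w,-\tilde w)$.

Let $M>0$ be the largest absolute value of a coordinate of $x$ or $\tilde x$. Choose an odd polynomial $\pi$ of degree at most $4N-1$ that equals $1$ at $M$ and vanishes at the other absolute values of these coordinates. Since $x\ll\tilde x$, one has $\pi(x)\le0\le\pi(\tilde x)$, and these vectors are not both zero. Hence

$$w^\top W\pi(x)-\tilde w^\top W\pi(\tilde x)<0 .$$

So $\Phi$ is a submersion at every violation. The zeros of $\Phi$ at which it is a submersion form a smooth manifold, and the violations are critical points of the projection of this manifold onto $\lambda$. Sard's theorem gives the first claim.

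For the second, let $H=\gamma q+u(x)$. It suffices that $\gamma\bar e$ avoid two sets. One consists of the values of $H$ at the finitely many rest states with $\mu\le0$ and critical level. The other consists of the critical values of $H$ on the one-dimensional $C^1$ manifold of stable rest states. Both have measure zero. ∎

Under Assumption 2.2, the zeros of $h$ among rest states with $\mu\le0$ are isolated in a compact set, so there are finitely many. We call *sinks* those at which $h$ has negative derivative along the stable branch.

### C. Sweeps and return-point memory

For a rest state $y$ and a level $q$, let $R(y,q)$ be the limit of the frozen solution from $(x_y,q)$. By (C2), it is the least rest state of level $q$ above $y$ if $q\ge q_y$, and the greatest one below $y$ if $q\le q_y$. By (C1), $R$ is nondecreasing in both arguments. Consequently, for rest states $y$ and $z$,

$$y\le z\le R(y,q)\quad\Longrightarrow\quad R(z,q)=R(y,q).\tag{3}$$

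**Lemma 2.** Let Assumptions 1 and 2.1 hold, let $y$ be stable, and set $Z(q)=R(y,q)$ for $q\ge q_y$.

1. The map $Z$ is left-continuous and $\mu(Z(q))\le0$. Wherever $Z(q)$ is stable, $Z$ locally follows the stable branch.
2. If $z=Z(q)$ differs from $z'=Z(q+)$, then $z$ is critical, $z'$ is stable, and every frozen solution starting in $[z,z']\setminus\{z\}$ converges to $z'$.

*Proof.* 1) For $q>q_y$, the rest state $Z(q-)$ lies between $y$ and $Z(q)$, so it equals $Z(q)$ by minimality.

Suppose $Z(q)=(x,q)$ is unstable. For small $\delta>0$, one has $x-\delta v\ge x_y$ and $f(x-\delta v,q)\ll0$. The frozen solution from $(x_y,q)$ then stays below $x-\delta v$, a contradiction.

If $Z(q)$ is stable, with branch $\zeta$, minimality gives $Z(q)\le Z(q')\le\zeta(q')$ for $q'$ slightly above $q$. So $Z$ is continuous at $q$, and it coincides locally with $\zeta$. This part does not use Assumption 2.1.

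2) By 1), $z$ is critical and $\mu(z')\le0$. Assumption 2.1 makes $z'$ stable.

Let $z''=(x'',q)\ne z$ be a rest state in $[z,z']$. It is not critical, so $f(x''+\delta v,q)\ll0$ for small $\delta$ of sign opposite to $\mu(z'')$. This inequality persists at slightly higher levels, and $x''+\delta v\ge x_y$. Hence $x_{z'}\le x''+\delta v$. Letting $\delta\to0$ gives $z''=z'$.

Now consider the curve of Lemma 1 through $z$. Its points $x(\sigma)$ just above $x_z$ have levels that are either all above $q$ or all below $q$. In the first case, minimality would give $Z(q+)=z$. So their levels are below $q$, and $f(x(\sigma),q)\gg0$.

A frozen solution from $[z,z']\setminus\{z\}$ stays below $z'$ and, by (C1), exceeds some such $x(\sigma)$ at time $1$. The frozen solution from $(x(\sigma),q)$ increases to a rest state in $[z,z']\setminus\{z\}$, that is, to $z'$. Comparison concludes. ∎

The next lemma is the return-point memory of [6], adapted to our setting.

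**Lemma 3.** Let $y_0$ be a stable rest state of level $q_0$, and let $q_0\le q_2<q_1$. Suppose that $y_1=R(y_0,q_1+)$ is stable, and set $y_2=R(y_1,q_2-)$. Then $R(y_2,q_1+)=y_1$.

*Proof.* For a stable state $y$, the map $R(y,\cdot)$ is continuous at $q_y$, by Lemma 2.1 and its mirror image. By monotonicity,

$$y_1\ge y_2\ge R(y_0,q_2-)\ge R(y_0,q_0-)=y_0 .$$

Therefore $y_1=R(y_0,q_1+)\le R(y_2,q_1+)\le R(y_1,q_1+)=y_1$. ∎

## IV. Analysis of the dynamics with a slow environment

Assumptions 1 and 2 are in force throughout this section. We denote slow time by $\theta=\varepsilon t$.

### A. Slow trajectories

Let $y_0\in\mathcal K$ be a stable rest state with $h(y_0)\ne0$. We construct its *slow trajectory* $Y(\theta)$, whose level is denoted $Q(\theta)$. Suppose $h(y_0)>0$, the other case being the mirror image.

Put $Z=R(y_0,\cdot)$. Let $q^*>q_{y_0}$ be the first level at which $Z$ is discontinuous or $h(Z(q^*))=0$. It exists because $Z$ has finitely many discontinuities and $h<0$ at the right end of $I$. Until $Q$ reaches $q^*$, set

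$$Q'=h(Z(Q)),\qquad Q(0)=q_{y_0},\qquad Y=Z(Q).\tag{4}$$

The right-hand side is continuous and positive, so the solution is unique. There are two cases.

- If $h(Z(q^*))=0$, Assumption 2.2 shows that $Z(q^*)$ is a sink. Then $Y$ tends to it as $\theta\to\infty$.
- Otherwise $Y$ reaches $z=Z(q^*)$ in finite time and *jumps* to $z'=Z(q^*+)$. This landing state is stable and has a critical level, so $h(z')\ne0$. We restart the construction from $z'$.

There are finitely many possible landing states, so the jump times do not accumulate.

A jump is *reversing* if $h(z)h(z')<0$. The reversing jumps cut the trajectory into *swings*, on which $Q$ alternately increases and decreases. Let $y_1,y_2,\dots$ be the landing states of the reversing jumps, followed by the limiting sink if there is one. Let $q_n$ be the level of $y_n$. Swing $n$ goes from $y_n$ to $y_{n+1}$ and has *amplitude* $\ell_n=|q_{n+1}-q_n|$.

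By (3), a non-reversing jump does not change the map $R(y_n,\cdot)$ that the trajectory follows. Hence an upward swing satisfies

$$y_{n+1}=R(y_n,q_{n+1}+),\qquad h\big(R(y_n,q+)\big)>0\ \text{ for }q_n\le q<q_{n+1}.\tag{5}$$

A *slow cycle* is a periodic slow trajectory, considered up to a shift of time.

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $m$ be the number of critical levels.

1. Along any slow trajectory, $\ell_{n+1}\le\ell_n$ implies $\ell_{n+2}\le\ell_{n+1}$, whenever these swings exist.
2. Every slow trajectory either tends to a sink and has at most $2m+1$ swings, or coincides with a slow cycle after at most $2m$ swings.
3. There are finitely many slow cycles, and each has exactly two swings per period.

*Proof.* Suppose that swing $n$ is upward and $\ell_{n+1}\le\ell_n$. Then $q_n\le q_{n+2}<q_{n+1}$, and Lemma 3 gives

$$R(y_{n+2},q_{n+1}+)=y_{n+1}.$$

Since $h(y_{n+1})<0$, property (5) for swing $n+2$ forces $q_{n+3}\le q_{n+1}$. This proves 1). It also shows that

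$$\ell_{n+2}=\ell_{n+1}\le\ell_n\quad\Longrightarrow\quad y_{n+3}=y_{n+1}.\tag{6}$$

Each swing contains finitely many jumps, so a trajectory with finitely many swings tends to a sink. Suppose there are more than $2m+1$ swings. Then $q_1,\dots,q_{2m+1}$ are critical levels.

Along a run of strictly increasing or strictly decreasing amplitudes, the levels $q_n$ are pairwise distinct. Hence $\ell_{k+1}\le\ell_k$ for some $k\le m-1$. From that index on, the amplitudes are nonincreasing by 1). The same count gives $\ell_{j+1}=\ell_j$ for some $j$ with $k+1\le j\le k+m-1$.

By (6), $y_{j+2}=y_j$, so the trajectory is periodic from $y_j$ on, with two swings per period. A slow cycle is determined by any of its landing states, so there are finitely many. ∎

In environmental terms, as soon as one swing fails to exceed the preceding one, the ranges of all later swings are nested. The peaks of degradation can then never increase again.

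### B. Convergence to slow trajectories

Classical relaxation theory [11] relies on local expansions at nondegenerate folds. We use comparison instead, which covers critical states of any order.

**Proposition 2.** Let $Y$ be the slow trajectory from $y_0$. Let $\varepsilon_k\to0$, and let $Y_k=(X_k,Q_k)$ be solutions of (1) in $\mathcal K$ with $\varepsilon=\varepsilon_k$, written in slow time. Suppose that $Y_k(0)$ tends to a point whose frozen solution converges to $y_0$. Let $\theta_k\to\theta>0$.

- If $\theta$ is not a jump time, then $Y_k(\theta_k)\to Y(\theta)$.
- If $\theta$ is a jump time, every limit point of $Y_k(\theta_k)$ lies in the order interval between the two ends of the jump.

*Proof.* We may pass to subsequences freely. By continuous dependence in the fast time $t$, a shift of slow time by $o(1)$ reduces the problem to the case $Y_k(0)\to y_0$. Suppose $h(y_0)>0$, and let $Z$ and $q^*$ be as in (4). By the Arzelà–Ascoli theorem, we may assume that $Q_k\to\tilde Q$ locally uniformly.

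*Step 1: a two-sided bound.* Suppose $\tilde Q$ is nondecreasing on $[0,\theta]$, where $\theta\ge0$, and let $0\le\theta_k\to\theta$. We claim that every limit point $\tilde y$ of $Y_k(\theta_k)$ satisfies

$$Z(q)\le\tilde y\le Z(q+),\qquad q=\tilde Q(\theta).\tag{7}$$

Let $q'>q$. For large $k$, one has $Y_k(0)\le Z(q')$ and $Q_k\le q'$ on $[0,\theta_k]$. By (C1), $\tilde y\le Z(q')$, which gives the upper bound.

For the lower bound, take $\underline y$ on the stable branch of $y_0$, at a lower level, so close to $y_0$ that $R(\underline y,q_0)=y_0$. For large $k$, (C1) gives $Y_k\ge\underline y$ on $[0,\theta_k]$. If $q=q_0$, we let $\underline y\to y_0$.

If $q>q_0$, take $q''\in(q_0,q)$. Then $Q_k\ge q''$ on a slow-time interval of fixed length ending at $\theta_k$. Its length in fast time tends to infinity, so $\tilde y\ge R(\underline y,q'')$. By (3), this last state is $Z(q'')$. Letting $q''\uparrow q$ proves (7).

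*Step 2: up to the first jump.* Let $\theta^*\in(0,\infty]$ be the first jump time. Let $\theta_1$ be the supremum of the times $\theta\le\theta^*$ such that $\tilde Q=Q$ on $[0,\theta]$, and suppose $\theta_1<\theta^*$.

By (7), $Y_k(\theta_k)\to Y(\theta_1)$ whenever $\theta_k\to\theta_1$. Hence, for some $\delta>0$ and all large $k$, one has $h(Y_k)>0$ on $[\theta_1,\theta_1+\delta]$. So $\tilde Q$ is nondecreasing on $[0,\theta_1+\delta]$, and it stays below $q^*$ there if $\delta$ is small.

Now (7) gives $Y_k\to Z(\tilde Q)$ pointwise on that interval. By dominated convergence, $\tilde Q$ solves (4) there, which contradicts the definition of $\theta_1$. Thus $\theta_1=\theta^*$, and (7) proves the proposition for $\theta\le\theta^*$.

*Step 3: the jump.* Suppose $\theta^*<\infty$, and let the jump go from $z$ to $z'$. Choose a closed ball $B$ centered at $z$, on which $h>0$, that contains no point $\ge z'$. Let $\theta_k^*$ be the infimum of the times $\ge\theta^*$ at which $Y_k\notin B$.

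Suppose $\theta_k^*\ge\theta^*+\delta$ for some $\delta>0$ and infinitely many $k$. Then $\tilde Q$ increases strictly on $[\theta^*,\theta^*+\delta]$. By (7), $B$ contains a point above $Z(\tilde Q(\theta^*+\delta))\ge z'$, a contradiction. So $\theta_k^*\to\theta^*$.

By (7), a subsequence of $Y_k(\theta^*_k)$ converges to a point of $[z,z']\setminus\{z\}$. By Lemma 2, the frozen solution from this point converges to $z'$. The hypotheses of the proposition therefore hold again, with $z'$ in place of $y_0$. Induction on the number of jumps concludes. ∎

### C. Attractors

Let $\Omega\subset\mathcal K$ be the set of points whose frozen solution converges to a stable rest state at which $h\ne0$. It is relatively open and does not depend on $\varepsilon$. By Lemma 1 and Assumption 2.2, it has full measure in all but finitely many levels, and hence in $\mathcal K$.

**Theorem 2.** Let Assumptions 1 and 2 hold.

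1. For small $\varepsilon$, every sink is an asymptotically stable equilibrium of (1). Every slow cycle, of period $\Theta$, gives rise to an orbitally exponentially stable periodic orbit $\Gamma_\varepsilon$ of period $(\Theta+o(1))/\varepsilon$. In slow time, the level along $\Gamma_\varepsilon$ converges to $Q$, uniformly over a period.
2. For every compact $\mathcal C\subset\Omega$ and all sufficiently small $\varepsilon$, every solution starting in $\mathcal C$ converges to one of these finitely many attractors. In particular, the measure of the initial conditions in $\mathcal K$ with any other behavior tends to zero with $\varepsilon$.
3. If $\nabla u\ge0$ and $\nabla u\ne0$ everywhere, then for small $\varepsilon$ the derivative $\dot e$ vanishes exactly twice per period on each $\Gamma_\varepsilon$.

*Proof.* *Sinks.* Let $(x^*,q^*)$ be a sink, with stable branch $x=\zeta(q)$. Set $\xi=x-\zeta(q)$ and $\eta=q-q^*$. Choose a positive definite matrix $M$ with $MJ(x^*)+J(x^*)^\top M=-\mathrm{Id}$. On a neighborhood that does not depend on $\varepsilon$,

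$$\frac{d}{dt}\big(\xi^\top M\xi+\eta^2\big)\le-c\|\xi\|^2-c\varepsilon\eta^2+C\varepsilon\|\xi\|\big(\|\xi\|+|\eta|\big)$$

for some constants $c,C>0$. The right-hand side is negative definite for small $\varepsilon$. So the sink is asymptotically stable, and it attracts a neighborhood independent of $\varepsilon$.

*The return map.* Let $Y$ be a slow cycle. Choose the origin of time so that $0$ is not a jump time and $y_*=Y(0)$ is stable with $h(y_*)>0$. Let $\Sigma$ be a small closed ball around $y_*$ within its level, contained in the frozen basin of $y_*$.

By Proposition 2, the solutions starting in $\Sigma$ converge to $Y$ near slow time $\Theta$, uniformly in the initial point. For small $\varepsilon$, they cross the level of $y_*$ there exactly once, transversally, at a point tending to $y_*$. This defines a $C^1$ map $P:\Sigma\to\mathrm{int}\,\Sigma$, with return time $t(y)=(\Theta+o(1))/\varepsilon$.

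*Contraction.* We estimate $DP$ through the contraction of areas, as in [12]. Let $G=(f,\varepsilon h)$, and let $\phi^t_\varepsilon$ be its flow. For $\xi$ tangent to $\Sigma$,

$$DP(y)\xi\wedge G(P(y))=\Lambda^2D\phi_\varepsilon^{t(y)}(y)\,\big(\xi\wedge G(y)\big).$$

The $q$-component of $DP(y)\xi$ is zero, while that of $G(P(y))$ is at least a constant times $\varepsilon$. Therefore

$$\|DP(y)\|\le C\varepsilon^{-1}\big\|\Lambda^2D\phi_\varepsilon^{t(y)}(y)\big\|.\tag{8}$$

For $L>0$, set $\psi_{L,\varepsilon}(y)=L^{-1}\log\|\Lambda^2D\phi^L_\varepsilon(y)\|$. This function is continuous in $(y,\varepsilon)\in\mathcal K\times[0,1]$ and bounded uniformly in $L$. Cut $[0,t]$ into intervals of length $L$ and two end pieces, apply the chain rule, and average over the position of the cuts. This gives

$$\log\|\Lambda^2D\phi^t_\varepsilon(y)\|\le\int_0^t\psi_{L,\varepsilon}\big(\phi_\varepsilon^{t'}(y)\big)\,dt'+CL .$$

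By (8), Proposition 2 and dominated convergence,

$$\limsup_{\varepsilon\to0}\ \varepsilon\log\sup_\Sigma\|DP\|\le\int_0^\Theta\psi_{L,0}(Y(\theta))\,d\theta .$$

At a rest state, the eigenvalues of the full frozen system are $0$ and those of $J$. If $\mu\le0$, the largest real part of a sum of two of them is $\mu$. Thus $\psi_{L,0}\to\mu$ at such a state as $L\to\infty$, and

$$\limsup_{\varepsilon\to0}\ \varepsilon\log\sup_\Sigma\|DP\|\le\int_0^\Theta\mu(Y(\theta))\,d\theta<0 .$$

The last inequality holds because $\mu(Y(\theta))<0$ except at finitely many times per period.

So $P$ is a contraction for small $\varepsilon$. Its fixed point defines $\Gamma_\varepsilon$, which attracts every solution that meets $\Sigma$. Proposition 2 gives the convergence of the level. This proves 1).

*Basins.* Suppose that 2) fails. Then there are $\varepsilon_k\to0$ and solutions, converging to none of the attractors, whose initial points tend to a point of $\mathcal C$. Proposition 2 applies to them. By Theorem 1, the corresponding slow trajectory tends to a sink or enters a slow cycle. For large $k$, the solution therefore enters the fixed attracted neighborhood of that sink, or meets the section $\Sigma$ of that cycle. This is a contradiction. The statement on measure follows by exhausting $\Omega$ with compact sets.

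*Extrema.* Let $Y_k$ parametrize $\Gamma_{\varepsilon_k}$ starting from $\Sigma$. Suppose that $h(Y_k(\theta_k))=0$, with $\theta_k\to\theta>0$ and $Y_k(\theta_k)\to\tilde y$. By Proposition 2, $\theta$ is a jump time. Say the jump is upward, from $z$ to $z'$, so that $\tilde y\in[z,z']\setminus\{z,z'\}$. Since $h$ is nonincreasing in $x$, the jump is reversing.

Apply Proposition 2 at the times $\theta_k+\varepsilon_kt$. It shows that the frozen solution through $\tilde y$ stays in $[z,z']$ for all $t\in\mathbb R$. Since $z'$ attracts compact subsets of $[z,z']\setminus\{z\}$ uniformly, this solution tends to $z$ as $t\to-\infty$.

The matrix $J(x_z)$ has a simple zero eigenvalue, and its other eigenvalues have negative real part. For very negative $t$, the solution therefore lies on a one-dimensional center manifold tangent to $v\gg0$. As it leaves $z$ upward, its velocity is $\gg0$. The variational equation preserves this inequality, so $f(\tilde y)\gg0$.

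It follows that $dh/dt$ at $Y_k(\theta_k)$ tends to $-\nabla u^\top f(\tilde y)<0$. Thus, for small $\varepsilon$, all zeros of $h$ on $\Gamma_\varepsilon$ occur near the times of the two reversing jumps. Those near a given jump are transversal crossings in the same direction. Since $h$ changes sign across each of these jumps, there is exactly one zero near each. ∎

**Remark 1.** The symmetry of $A$ was used only in Lemma 1.3. Apart from the assertions about the measure of $\Omega$ and of the basins, Theorems 1 and 2 hold with the same proofs for every irreducible row-stochastic matrix $W$.

## V. SYNCHRONIZED AND POLARIZED CYCLES

Let $\varphi(p)=p-as(p)$. The synchronized rest states $(p\mathbf 1,q)$ are given by $\varphi(p)=b(q)$, and they satisfy $\mu=-\varphi'(p)$. The map $R$ preserves synchronization. Hence the slow trajectories of the planar system of [1] are slow trajectories on every graph.

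**Proposition 3.** Let Assumptions 1 and 2 hold. Suppose that $\varphi'<0$ on $(p_1,p_2)$ and $\varphi'>0$ on $\mathcal X\setminus[p_1,p_2]$, where $-1<p_1<p_2<1$. If there is a synchronized slow cycle, then the range of $e$ along every other slow cycle lies in the interior of its range.

*Proof.* A synchronized slow cycle must reverse at the folds $p_1$ and $p_2$. It is therefore unique, and $b$ ranges over $[\varphi(p_2),\varphi(p_1)]$ along it. By (3), any other slow cycle consists of non-synchronized rest states.

For such a state, let $\underline p<\overline p$ be the extreme opinions. By connectivity, some agent with opinion $\overline p$ has a neighbor with a smaller opinion. Hence $\overline p<as(\overline p)+b$. The same argument at $\underline p$ gives

$$\varphi(\overline p)<b<\varphi(\underline p).$$

This forces $\underline p<p_2$ and $\overline p>p_1$. Thus $\varphi(p_2)\le\varphi(\overline p)<b<\varphi(\underline p)\le\varphi(p_1)$. ∎

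We now take the functions of the numerical example of [1], with $u$ equal to the mean opinion, centered so that the system is odd:

$$s(x)=\tanh 3x,\qquad r(e)=-\tanh 3e,\qquad u(x)=\gamma\bar e+\tfrac1N\mathbf 1^\top x .\tag{9}$$

The next result does not need Assumption 2.

**Theorem 3.** Let (9) hold, with $\gamma>0$ and $0<\beta<2/3$. There is $N_0$ such that, for every $k\ge1$, some connected graph with $kN_0$ vertices has the following property. For all small $\varepsilon$, system (1) has at least $2^k$ orbitally exponentially stable periodic orbits. On each of them, some opinions remain positive and others remain negative at all times.

*Proof.* *The graph.* Fix an even integer $d\ge2$ and an integer $c\ge1$, and put $\rho=d/(d+2c)$. For large $n$, a *block* consists of two cliques with $n^2$ vertices each, together with $n^3$ *free* agents. Join each free agent to $c$ vertices of each clique, in such a way that each clique vertex is joined to $cn$ free agents. Take $k$ blocks, and add a connected $d$-regular graph on the set of all free agents. Then $N_0=n^3+2n^2$.

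In each block, label one clique $+$ and the other $-$. There are $2^k$ labelings. For each of them, consider the *class-constant* states, with opinion $x_\pm$ on the cliques labeled $\pm$ and opinion $p$ on the free agents. They form an invariant subspace, whose rest states solve

$$x_\pm=b+a\big[(1-\delta)s(x_\pm)+\delta s(p)\big],\tag{10}$$

$$p-a\rho s(p)=b+\tfrac{a(1-\rho)}2\big[s(x_+)+s(x_-)\big].\tag{11}$$

Here $\delta=cn/(n^2-1+cn)$. On this subspace, $h=-\gamma q-(np+x_++x_-)/(n+2)$.

*An S-shaped curve.* Since $3a>1$, there is $x^*>0$ with $x^*=as(x^*)$ and $as'(x^*)<1$. Choose small closed intervals $U_\pm$ around $\pm x^*$ that do not contain $0$. For small $|b|$ and $\delta$, and any $p\in\mathcal X$, equation (10) has unique solutions $x_\pm\in U_\pm$. They are smooth, with $\partial_bx_\pm>0$, and with $\partial_px_\pm>0$ when $\delta>0$.

Consider first the limit $n=\infty$, in which $\delta=0$ and $h=-\gamma q-p$. The right-hand side of (11) is then an odd function of $b$ with derivative at least $1$. As $3a\rho\downarrow1$, the left-hand side has exactly two critical points $\pm p_0$. They are nondegenerate, $p_0\to0$, and

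$$p-a\rho s(p)=3p^3-9p_0^2p+o(p_0^3)\qquad\text{for }|p|\le3p_0 .$$

So, for $|p|\le3p_0$, the solutions form a curve $b=B(p)$, on which $b$ and $q$ are $O(p_0^3)$. Choose $c$ and $d$ so that $p_0$ is small. Then the following properties hold for $n=\infty$, and by smooth dependence also for a large finite $n$, which we fix:

- $B$ has exactly two critical points, a nondegenerate local maximum $p_-<-p_0/2$ and a nondegenerate local minimum $p_+>p_0/2$;
- $B(-3p_0)<B(p_+)<B(p_-)<B(3p_0)$;
- along the curve, $h$ has the sign of $-p$ for $|p|\ge p_0/2$.

On the lower arc $p<p_-$ and the upper arc $p>p_+$, the tangent $\xi=dx/dp$ satisfies $\xi\gg0$ and $J\xi=-B'(p)\mathbf 1\ll0$. Multiplying by $w^\top$ shows that both arcs are stable in the full network. In the same way, the folds $p_\pm$ are critical.

*The cycle.* By Lemma 2.1, which needs only Assumption 1, an upward sweep follows the lower arc up to the fold $z$ at $p_-$. At slightly higher levels, the sweep is class-constant and lies between $z$ and the upper arc. It therefore lies on the curve, and hence on the upper arc. So the sweep jumps to a stable state $z'$ with $h(z)>0>h(z')$.

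The only class-constant rest states in $[z,z']$ are $z$ and $z'$, and the curve through $z$ is class-constant. The last two paragraphs of the proof of Lemma 2 thus apply, and $z'$ attracts all of $[z,z']\setminus\{z\}$. The downward sweep is the mirror image, and the two sweeps form a slow cycle.

Along a given cycle, the proofs of Proposition 2 and Theorem 2.1 use Assumption 2 only through the conclusion of Lemma 2.2 and the nonvanishing of $h$. We have verified both. Hence, for small $\varepsilon$, there is an orbitally exponentially stable periodic orbit whose clique opinions stay close to $U_\pm$. Different labelings give different sign patterns, and therefore different orbits. ∎

**Remark 2.** For (9) with $\beta=0.1$, one has $|b|<0.1$, whereas the synchronized folds require $|b|\ge\varphi(-1/3)>0.35$. There is then no synchronized slow cycle, although the graphs of Theorem 3 have exponentially many stable oscillations.

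## VI. CONCLUSIONS

For a fixed graph, generic data and a sufficiently slow environment, the typical long-run behavior of the opinion–environment model is an equilibrium or a cycle with one large rise and one large fall of the environment. This planar alternative comes from return-point memory and does not require agreement among the agents. The synchronized reduction thus predicts the shape of the oscillations, but it determines neither their existence nor their number.

Three questions remain open. We have not estimated how small $\varepsilon$ must be in terms of the graph. Assumption 2 is generic, but we have not verified it on every graph for the exact functions (9). Finally, our exceptional set of initial conditions has measure tending to zero, and we do not know whether it has measure zero for each small $\varepsilon$.
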